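# On the Mean Size of the Inclusion Boundary Neighbourhood of Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov equivalence class of Bayesian network structures on $n$ vertices has at least $M=\binom n2$ neighbours in its inclusion boundary, and may have exponentially many. This paper asks how the mean size of the boundary depends on the number $m$ of edges. We show that, with $k=M-m$ missing edges, it is $\Theta\big(n^2(1+\frac1{k+1})^n\big)$, uniformly in $n$ and $m$. It is thus polynomial exactly when $k=\Omega(n/\log n)$. The mean does not increase with $m$: its relative excess over $M$ grows like $m/n$ and then decays like $n/m$. Over the whole space, the mean size is at most $M+4n$, and the same bound holds inside every subspace. The proofs compare the space with a Boolean lattice, allowing $2n$ exceptional moves per class.

## 1 INTRODUCTION

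The inclusion boundary is the neighbourhood explored by greedy search over Markov equivalence classes. It was described graphically in [Auvray and Wehenkel, 2002] and [Chickering, 2002]. Its size is $\binom n2$ at the empty graph and $\binom n22^{n-2}$ at the complete graph. Auvray and Wehenkel expected its mean size to grow as a search moves away from the empty graph.

What happens between the two extremes? We answer this question for the mean over all classes with a given number of edges, whose order of magnitude we determine at every density. The expected growth does take place while the number of edges is small compared with $n$. It is then reversed, and on almost all levels of the space the mean is asymptotic to the minimum $\binom n2$. The exponential growth is confined to the last $O(n)$ levels.

Section 2 collects the required material and section 3 states the results. Section 4 proves the counting inequalities on which they rest, and section 5 completes the proofs. Section 6 discusses the consequences for learning.

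The earlier bounds known to us concern the worst case. Auvray and Wehenkel show that the size can be exponential in the size of the largest undirected clique. Lemma 1 of [Zhou and Chang, 2023] gives at most $3n(n-1)d2^d$ neighbours inside a space whose bounds on in-degree and out-degree sum to $d$. Selective versions of the neighbourhood are studied in [Chickering and Meek, 2015], and algorithms counting the neighbours of a given class in [Schauer and Wienöbst, 2024]. The average-case results of [Schmid and Sly, 2022] and [Jahn *et al.*, 2025] concern the number of DAGs in a class.

## 2 PRELIMINARIES

This section fixes the notation and states the published results that we use.

### 2.1 ESSENTIAL GRAPHS

Graphs are defined on a set $V$ of $n\ge2$ labelled vertices. An edge is an *arrow* $a\to b$ or a *line* $a-b$. We write $pa_G(v)$ for the set of vertices $u$ with $u\to v\in G$, and $ne_G(v)$ for the set of those with $u-v\in G$. A set of vertices, possibly empty, is *complete* if its elements are pairwise adjacent. A *v-structure* is a configuration $a\to h\leftarrow b$ with $a$ and $b$ non-adjacent.

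**Theorem 2.1** [Verma and Pearl, 1990] *Two DAGs are Markov equivalent exactly when their skeletons and their v-structures coincide.*

The *essential graph* $E$ of a class $[E]$ keeps the arrows common to all its members and has lines for the other edges. Its *chain components* are the connected components formed by its lines. The set of essential graphs on $V$ is denoted by $\mathcal E$. An ordering of a chain component is *perfect* if orienting the lines accordingly creates no v-structure inside the component.

**Theorem 2.2** [Andersson *et al.*, 1997; see also Auvray and Wehenkel, 2002, section 2] *An essential graph $E$ has no partially directed cycle and no induced subgraph $a\to b-c$. The members of $[E]$ are obtained by choosing a perfect ordering independently for each chain component. Every enumeration of a complete subset of a component begins a perfect ordering.*

Consequently, the vertices of a chain component have the same parents in $E$. Moreover, for $D\in[E]$, the set $pa_D(v)$ is the union of $pa_E(v)$ and a complete subset of $ne_E(v)$.

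An arrow $a\to b$ of a DAG $D$ is *covered* if $pa_D(b)=pa_D(a)\cup\{a\}$.

**Theorem 2.3** [Chickering, 1995] *Reversing an arrow of a DAG gives an equivalent DAG if, and only if, the arrow is covered.*

### 2.2 DEPTH

The *depth* $\delta_E(v)$ is the length of a longest directed path of arrows of $E$ ending at $v$. It is the analogue for essential graphs of the layering of DAGs used, for example, in [Schmid and Sly, 2022]. Depth is constant on chain components and increases along arrows. Hence, if $u\to v$ belongs to a member of $[E]$, then $\delta_E(u)\le\delta_E(v)$, with equality exactly when $u-v\in E$. We use this fact without further mention.

A set of vertices is *ancestral* in a DAG if it contains the parents of its elements.

**Lemma 2.4** *Let $U$ be ancestral in $D\in[E]$. The induced subgraph $E_U$ is the essential graph of $D_U$. In particular, for $v\in U$, both $pa_E(v)$ and $\delta_E(v)$ are determined by $D_U$.*

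**Proof.** By theorem 2.1, equivalent DAGs have equivalent restrictions to $U$. Conversely, replace $D_U$ inside $D$ by an equivalent DAG. No arrow enters $U$, so the result is acyclic and has the v-structures of $D$. This proves the first claim. The second follows because every directed path of $E$ ending in $U$ lies in $U$. ∎

### 2.3 THE INCLUSION BOUNDARY

Order the classes by inclusion of their sets of conditional independences. The *inclusion boundary* $N(E)$ is the union of the set $N^+(E)$ of classes with immediately more independences than $E$ and the set $N^-(E)$ of those with immediately fewer. Let $N_{ab}(E)$ be the set of neighbours whose skeleton differs from that of $E$ on the pair $\{a,b\}$.

**Theorem 2.5** [Auvray and Wehenkel, 2002, section 4; Chickering, 2002]

(i) *$F\in N^-(E)$ if, and only if, some member of $[F]$ is obtained by adding one arrow to some member of $[E]$.*

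(ii) *No set $N_{ab}(E)$ is empty.*

(iii) *Let $F$ contain $a\to b$ or $a-b$, and let $W$ be the set of vertices of $ne_F(b)$ adjacent to $a$. Given a complete $C\subseteq W$, choose $L\in[F]$ whose ordering of the component of $b$ begins with $C,b$ in the case of an arrow, and with $C,a,b$ in the case of a line. Remove $a\to b$ from $L$. The resulting class depends only on $C$, and this defines a bijection from the complete subsets of $W$ onto $N_{ab}(F)$.*

## 3 THE MEAN SIZE OF THE NEIGHBOURHOOD

Let $M=\binom n2$. The *level* $m$ of the space is the set of essential graphs with $m$ edges. We denote its cardinality by $A_m$ and always write $k=M-m$. Every skeleton carries a class, so $A_m\ge\binom Mm$.

Let $\alpha_m$, $\rho_m$ and $\mu_m=\alpha_m+\rho_m$ be the means over level $m$ of $|N^-(E)|$ (additions), $|N^+(E)|$ (removals) and $|N(E)|$. Theorem 2.5(ii) gives $\alpha_m\ge k$, $\rho_m\ge m$ and $\mu_m\ge M$. For $n=3$, the values of $\mu_m$ are $3,5,3,6$. The next two theorems show that this rise, fall and final rise persist for large $n$.

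**Theorem 3.1** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$ and $0\le m\le M$,*

$$c_1\,n^2\Big(1+\frac1{k+1}\Big)^n\le\mu_m\le c_2\,n^2\Big(1+\frac1{k+1}\Big)^n.$$

**Theorem 3.2**

(i) *If $m\ge4n$ and $k\ge4n$, then*
$$M\le\mu_m\le M+4n\Big(\frac km+\frac mk\Big).$$
*In particular, $\mu_m\sim M$ whenever $m/n$ and $k/n$ tend to infinity.*

(ii) *Fix $\eta>0$. For $n$ large enough, uniformly in $1\le m\le(1-\eta)M$,*
$$\frac{\mu_m}{M}-1=\Theta\Big(\min\Big\{\frac mn,\frac nm\Big\}\Big).$$

The third result holds for an arbitrary restriction of the search space.

**Theorem 3.3** *For every non-empty $\mathcal S\subseteq\mathcal E$, the mean of $|N(E)\cap\mathcal S|$ over $E\in\mathcal S$ is at most $M+4n$.*

## 4 COUNTING THE MOVES BETWEEN TWO LEVELS

A *link* is a pair $(E,F)$ with $F\in N^-(E)$. It lies *above* $E$ and *below* $F$. The number of links between levels $m$ and $m+1$ is

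$$H_m=\alpha_mA_m=\rho_{m+1}A_{m+1}.$$

In a Boolean lattice, each missing element can be added in one way and each present element removed in one way. Here a class may have exponentially many further moves. We show that these are few when counted from their other end.

Represent each link, once and for all, by $a,b,W,C,L$ as in theorem 2.5(iii). Let $D\in[E]$ be $L$ without $a\to b$, and put $P=pa_F(b)$ and $d=\delta_F(b)$. In $F$, the vertices of $C$ have depth $d$ and those of $P$ have smaller depth. The link is of

- *type 1* if $a-b\in F$;
- *type 2* if $a\to b\in F$ and $C\neq\emptyset$;
- *type 3* if $a\to b\in F$ and $C=\emptyset$.

**Lemma 4.1** *Each vertex of $P\cup C\cup\{a\}$ has the same parents and depth in $E$ as in $F$. Furthermore:*

- *in type 1, $pa_D(a)=pa_D(b)=P\cup C$ and $\delta_E(a)=\delta_E(b)=d$;*
- *in type 2, $pa_D(b)=pa_E(b)=(P\setminus\{a\})\cup C$ and $\delta_E(b)=d+1$;*
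- *in type 3, $pa_D(b)=P\setminus\{a\}$.*

**Proof.** The proper ancestors of $b$ in $L$ form an ancestral set of both $L$ and $D$, on which these DAGs agree. Lemma 2.4 gives the first claim. The parents in $D$ are read from the definition of $L$.

In type 1, exchanging $a$ and $b$ is an automorphism of the restriction of $D$ to the smallest ancestral set containing them. By lemma 2.4, they have the same depth in $E$.

In type 2, each $c\in C$ satisfies $a\to c\in E$. Since $E$ does not induce $a\to c-b$, we have $c\to b\in E$. So $b$ is deeper than all its parents in $D$, and these are its parents in $E$. The deepest of them have depth $d$. ∎

### 4.1 ADDITIONS

Name the pair of a link $\{x,y\}$, with $\delta_E(x)\le\delta_E(y)$. Call a v-structure *new* if it belongs to $F$ but not to $E$. The link is *regular* in either of the following cases:

- $\delta_E(x)=\delta_E(y)$ and there is no new v-structure;
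- $\delta_E(x)<\delta_E(y)$ and the new v-structures are exactly the $x\to y\leftarrow t$ with $t\in pa_E(y)$ not adjacent to $x$.

**Lemma 4.2** *Above any $E$, there is at most one regular link for each missing edge. Below any $F$, there are at most $2n$ irregular links.*

**Proof.** The v-structures destroyed by a link are those with tails $x$ and $y$. For a regular link, the new ones are also determined by $E$ and the pair. Theorem 2.1 gives the first claim.

For every link, the new v-structures are the $a\to b\leftarrow t$ with $t\in pa_D(b)$ not adjacent to $a$. By lemma 4.1, links of types 1 and 2 are therefore regular. Fix $F$ and a vertex $b$ with $P\ne\emptyset$. It suffices to show that at most two vertices $a\in P$ give an irregular link of type 3.

Let $Q$ be the non-empty set of vertices of $P$ of depth $d-1$. If $\delta_E(b)\ge d$, then $pa_E(b)=pa_D(b)$ and $\delta_E(a)<\delta_E(b)$, so the link is regular. Otherwise, every $w\in Q\setminus\{a\}$ is joined to $b$ by a line of $E$. In that case $w$ and $b$ have the same parents in $E$, namely the vertices of $P\setminus\{a\}$ of depth less than $d-1$. An irregular link thus satisfies

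$$Q\setminus\{a\}\text{ is complete, and }pa_F(w)=P\setminus(Q\cup\{a\})\text{ for all }w\in Q\setminus\{a\}.\tag{$*$}$$

Suppose that three vertices satisfy $(*)$. Assume first that one of them, $a$, lies outside $Q$. If $a'$ is another and $Q\setminus\{a'\}\neq\emptyset$, then $P\setminus(Q\cup\{a'\})=P\setminus(Q\cup\{a\})$, which forces $a'=a$. Each of the two others would thus be the only element of $Q$, which is absurd.

Hence all three lie in $Q$. Every pair of vertices of $Q$ avoids one of them, so $Q$ is complete and all its vertices have parent set $P\setminus Q$ in $F$. These vertices have equal depth, so they lie in one chain component, different from that of $b$. Choose a member of $[F]$ in which $Q$ and $b$ come first in their components. If $w$ is the last vertex of $Q$, then $w\to b$ is covered. By theorem 2.3, this contradicts $w\to b\in F$. ∎

### 4.2 REMOVALS

A link of type 1 or 2 puts a *collider mark* on each vertex of $W\setminus C$. A link of type 2 also puts a *head mark* on $b$. A link of type 3 puts no mark. An unmarked link is thus of type 3, or of type 1 with $C=W$. Below any $F$, there is at most one unmarked link for each edge.

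**Lemma 4.3** *The links above a given $E$ put at most one mark of each kind on each vertex. They therefore put at most $2n$ marks in all.*

**Proof.** Links of types 1 and 2 are regular. By lemma 4.2, it is enough to recover $\{a,b\}$ from $E$ and the mark.

If $b$ has a head mark, lemma 4.1 shows that $C$ is the set of deepest parents of $b$ in $E$, and that $\{a\}=pa_E(c)\setminus pa_E(b)$ for every $c\in C$.

If $h$ has a collider mark, then $a\to h\leftarrow b$ is a v-structure of $D$, so $a,b\in pa_E(h)$. Besides, $pa_E(h)\subseteq pa_L(h)=P\cup K$, where $K$ is a complete subset of the component of $b$ in $F$. Every other pair of $pa_E(h)$ that is non-adjacent in $E$ therefore lies in $P$. The vertices of $P$ have depth less than $d\le\delta_E(b)$. Among the non-adjacent pairs of $pa_E(h)$, the pair $\{a,b\}$ is thus the only one whose greater depth is maximal. ∎

### 4.3 THE RESULTING INEQUALITIES

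**Theorem 4.4** *For $0\le m<M$,*

$$kA_m\le H_m\le kA_m+2nA_{m+1},\tag1$$

$$(m+1)A_{m+1}\le H_m\le(m+1)A_{m+1}+2nA_m.\tag2$$

*For $0\le m\le M$,*

$$\rho_m\le m\,16^{n/(k+1)}.\tag3$$

**Proof.** The lower bounds follow from theorem 2.5(ii). The upper bounds in (1) and (2) follow from lemmas 4.2 and 4.3 respectively.

For (3), let $m\ge1$ and consider an edge of a graph $F$ of level $m$. Put $w=|W|$ and $q=|N_{ab}(F)|$, so that $w+1\le q\le2^w$. Each vertex of $W$ lies in at most half of the complete subsets of $W$. Hence $\sum_C|W\setminus C|\ge qw/2$.

For a line, this sum is the number of marks put by the $q$ links. For an arrow, we must subtract the $w$ terms due to $C=\emptyset$ and add $q-1\ge w$ head marks. In both cases there are at least $\frac12q\log_2q$ marks.

The $mA_m$ values of $q$ have sum $H_{m-1}$ and mean $\rho_m/m$. Jensen's inequality, lemma 4.3 and (1) give

$$\tfrac12H_{m-1}\log_2\frac{\rho_m}{m}\le2nA_{m-1}\le\frac{2nH_{m-1}}{k+1}.\qquad∎$$

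Comparing (1) and (2), we obtain

$$\frac{k-2n}{m+1}\le\frac{A_{m+1}}{A_m}\le\frac{k}{m+1-2n},\tag4$$

where the upper bound requires $m\ge2n$.

**Proof of theorem 3.2(i).** Substituting (4) into (1) and (2) gives

$$\alpha_m\le k+\frac{4nk}{m}\quad(m\ge4n),\qquad\rho_m\le m+\frac{4nm}{k}\quad(k\ge4n).\tag5$$

Add the two bounds. ∎

**Proof of theorem 3.3.** Let $\ell$ be the number of links with both ends in $\mathcal S$, and let $m(E)$ be the number of edges of $E$. Count the regular links at their lower end and the others at their upper end. This gives $\ell\le\sum_{E\in\mathcal S}(M-m(E)+2n)$. Now count the unmarked links at their upper end and the others at their lower end. This gives $\ell\le\sum_{E\in\mathcal S}(m(E)+2n)$. Hence $2\ell\le(M+4n)|\mathcal S|$. ∎

For $m<4n$, the following bound replaces (5).

**Lemma 4.5** *Every $E$ of level $m$ satisfies $|N^-(E)|\le k+4n|N^+(E)|$.*

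**Proof.** Let $r(v)$ be the number of complete subsets of $ne_E(v)$. The class obtained by adding $a\to b$ to $D\in[E]$ depends on $D$ only through $pa_D(b)$. So $|N_{ab}(E)|\le r(a)+r(b)$ for every missing edge. An isolated vertex has $r(v)=1$, and two isolated vertices have $|N_{ab}(E)|=1$. It follows that $|N^-(E)|-k\le n\sum r(v)$, where the sum runs over the non-isolated vertices.

The empty subsets contribute at most $2m\le2|N^+(E)|$ to this sum. For a non-empty complete $K\subseteq ne_E(v)$, choose $u\in K$. By theorem 2.5(iii), $K\setminus\{u\}$ describes an element of $N_{uv}(E)\subseteq N^+(E)$. Each element arises in this way at most twice. ∎

## 5 THE PROFILE OF THE MEAN SIZE

### 5.1 THE INITIAL RISE AND THE DECAY

A link $(E,F)$ on $\{a,b\}$ is *ambiguous* if $|N_{ab}(E)|\ge2$. A vertex of $F$ is *free* if its chain component is complete and has no parents.

**Lemma 5.1** *Every non-free vertex $v$ of $F$ belongs to the pair of an ambiguous link below $F$.*

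**Proof.** Suppose that, in a topological ordering of some member of $[F]$, the vertex $v$ stands next to a vertex to which it is joined by an uncovered arrow. Reversing that arrow gives an inequivalent DAG. Removing it therefore gives an ambiguous link.

Suppose that this never happens. Then $v$ can be moved step by step to any position, in any topological ordering of any member, and the induced orientation stays in $[F]$. Moving $v$ to the front shows that $pa_F(v)=\emptyset$. Moving it to the end then shows that the vertices adjacent to $v$ form a complete set.

If the component of $v$ were not complete, it would thus contain an induced path $t-u-v$. Start from a member containing $t\to u$ and move $v$ next to $u$. The arrow between $u$ and $v$ is then uncovered, a contradiction. So $v$ is free. ∎

**Lemma 5.2** *For each $\eta>0$ there is an $\varepsilon>0$ with the following property. If $n$ is large and $n/4\le j\le(1-\eta)M$, at least half of the graphs of level $j$ have more than $\varepsilon n$ non-free vertices.*

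**Proof.** Take $\varepsilon\le1/2$ and count the graphs whose set $Y$ of non-free vertices has at most $\varepsilon n$ elements. All edges between $V\setminus Y$ and $Y$ point into $Y$, and all v-structures are centred in $Y$. The class is thus determined by $Y$, the skeleton, and the orientation inside $Y$ of one member.

An acyclic orientation of a given graph is determined by its in-degrees, as one sees by removing sources successively. The number of choices for $Y$ and these in-degrees is at most

$$\Big(\frac e\varepsilon\Big)^{\varepsilon n}\Big(\frac{e(j+\varepsilon n)}{\varepsilon n}\Big)^{\varepsilon n}\le e^{f(\varepsilon)j},\qquad f(\varepsilon)=9\varepsilon+8\varepsilon\ln\frac1\varepsilon .$$

Given $Y$, the skeleton induces a disjoint union of complete graphs on the at least $n/2$ remaining vertices. We bound the probability of this event when edges appear independently with probability $p=j/M$. Expose these vertices one at a time. After $i$ of them, the set of earlier vertices adjacent to the next one must be empty, or be one of the at most $i$ existing components.

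If $p\le1/2$, this has probability at most

$$(1-p)^i+ip(1-p)^{i-1}\le(1+z)e^{-z},\qquad z=(i-1)p.$$

For at least $n/5$ values of $i$ we have $z\ge j/(2n)\ge1/8$, and then $(1+z)e^{-z}\le e^{-z/20}$. If $1/2<p\le1-\eta$, the probability at step $i$ is at most $(i+1)p^i$. In both cases the event has probability at most $e^{-\beta j}$, where $\beta>0$ depends only on $\eta$.

The random graph has exactly $j$ edges with probability at least $1/(M+1)$, since $j$ is the mode. The number of graphs being counted is therefore at most

$$(M+1)e^{(f(\varepsilon)-\beta)j}\binom Mj.$$

Choose $\varepsilon$ with $f(\varepsilon)<\beta$ and recall that $A_j\ge\binom Mj$. ∎

**Proof of theorem 3.2(ii).** Since $k\ge\eta M$, inequality (3) gives $\rho_m-m=O(m/n)$. Lemma 4.5 then gives $\alpha_m-k=O(nm)$, and (5) gives $\alpha_m-k\le4nM/m$ for $m\ge4n$. This proves the upper bound.

For the lower bound, suppose first that $m\ge n/4$. Apply lemma 5.2 at level $m+1$, with $\eta/2$ in place of $\eta$. By lemma 5.1, there are at least $\varepsilon nA_{m+1}/4$ ambiguous links between levels $m$ and $m+1$. A missing edge carrying $q\ge2$ links contributes $q-1\ge q/2$ to $|N^-(E)|-k$. Using (3), we get

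$$\alpha_m-k\ge\frac{\varepsilon n}8\,\frac{A_{m+1}}{A_m}=\frac{\varepsilon n}8\,\frac{\alpha_m}{\rho_{m+1}}\ge\frac{\varepsilon nk}{8(m+1)16^{n/k}}=\Omega\Big(\frac{Mn}m\Big).$$

Suppose now that $m<n/4$. Put $t=\lfloor m/16\rfloor$ and $z=m/(16n)\le1/64$. The proportion of classes having a member in which at most $t$ vertices have parents is at most

$$\binom nt\binom{tn}m\Big/\binom Mm\le\big(4z\,(e/z)^{1/16}\big)^m<\frac12 .$$

In a member of any other class, there are more than $m/16$ vertices $b$ with a parent and at least $n/2$ isolated vertices $a$. Adding $a\to b$ creates a v-structure, while adding $b\to a$ does not. Hence $\alpha_m-k\ge mn/64$. ∎

### 5.2 NEARLY COMPLETE GRAPHS

Inequality (3) does not have the right exponent when $k$ is small. To find it, we let $n$ vary. Write $B(n,k)$ and $\rho(n,k)$ for $A_m$ and $\rho_m$, with $B(n,k)=0$ when $k$ is out of range. Put

$$\gamma=\Big(1+\frac1{k+1}\Big)^n.$$

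A vertex is *universal* if it is adjacent to all the others. The *signature* of a universal vertex $x$ is the set of pairs of tails of the v-structures centred at $x$. In any topological ordering of any member, it is the set of non-adjacent pairs that precede $x$. The signatures occurring in a class are thus nested, and at most $k+1$ of them are distinct.

**Lemma 5.3** *If $n\ge4$ and $k\le n/4$, then $\rho(n,k)\ge n^2\gamma/700$.*

**Proof.** Group the classes according to the set $X$ of universal vertices, the class induced on $V\setminus X$, and the set of signatures that occur. Fix a group, with $u=|X|\ge n-2k$ and with $\ell\le k+1$ signatures.

By theorem 2.1, a class of the group is determined by a surjection from $X$ onto the signatures. Every surjection occurs. Indeed, take a topological ordering for one class of the group, and move each vertex of $X$ to a place where the required signature occurred. A uniform class of the group is thus a uniform partition of $X$ into $\ell$ blocks, with an independent uniform ordering of the blocks. Let $s(x)$ be the size of the block of $x$.

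Exchanging two vertices of a block preserves the class, so they are joined by a line. Edges between blocks are arrows towards the larger signature. By theorem 2.5(iii), two vertices $x,y\in X$ satisfy $|N_{xy}(E)|\ge2^{s(y)-2}$ whenever the signature of $y$ contains that of $x$. Given the partition, either of two different blocks is equally likely to come later, and $s(x)$ and $s(y)$ have the same distribution. The mean of $|N_{xy}(E)|$ is therefore at least that of $2^{s(y)-2}$.

List $X$ beginning with $y$, and condition on the set of first elements of the blocks. Each of the other $u-\ell$ vertices then chooses, independently and uniformly, one of the first elements listed before it. It chooses $y$ with probability at least $1/\ell$. So the mean of $2^{s(y)-1}$ is at least

$$\Big(1+\frac1\ell\Big)^{u-\ell}\ge\Big(1+\frac1{k+1}\Big)^{n-3k-1}\ge e^{-3}\gamma.$$

Summing over the $\binom u2\ge n^2/16$ pairs gives at least $n^2\gamma/(32e^3)$. ∎

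**Lemma 5.4** *$B(n+1,k)\ge(k+1)B(n,k)-\binom n2B(n,k-1)$.*

**Proof.** Let $E$ have $k$ missing edges. Call such a pair *special* if it carries a link of type 1 or 2 above $E$. Every other missing edge carries a link of type 3, and at most $\binom n2$ links of type 3 lie below any class. Summed over $E$, the number of special pairs is thus at least $kB(n,k)-\binom n2B(n,k-1)$.

If $U$ is ancestral in $D\in[E]$, we may add a universal vertex with parents $U$ and children $V\setminus U$. The resulting class has $k$ missing edges. It determines $E$ and, through the signature of the new vertex, the non-adjacent pairs of $U$. The choice $U=\emptyset$ gives one such extension. It remains to find a further one for each special pair.

Take the link of a special pair $\{a,b\}$, and let $U$ be the smallest ancestral set of its DAG $D$ containing $a$ and $b$. It consists of $a$, $b$, $C$, $P$ and the ancestors of $P$. The last two sets have depth less than $d$ in $E$. Compare pairs by their greater depth, and then by their smaller depth. We claim that $\{a,b\}$ is the unique greatest special pair in $U$.

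In type 1, the deepest vertices of $U$ are those of $C\cup\{a,b\}$, and $\{a,b\}$ is their only non-adjacent pair. In type 2, $b$ is the only deepest vertex of $U$. By lemma 4.1, any special pair $\{a',b\}\subseteq U$ then has a link of type 2 with head $b$. Lemma 4.3 gives $a'=a$.

Different special pairs therefore give different non-empty signatures. ∎

**Lemma 5.5** *There is an absolute constant $\varepsilon_0>0$ such that $\rho(n,k)=O(n^2\gamma)$ uniformly for $k\le\varepsilon_0n$.*

**Proof.** Put $\kappa=10^5$, $\varepsilon_0=1/(2\kappa)$ and $n_0=\lceil n/4\rceil$. We may assume that $n$ is large. Let $n_0\le\nu\le n$ and $1\le i\le k$. Lemma 5.3 gives $\rho(\nu,i-1)\ge\nu^3/(700i)\ge4\nu$. By (1),

$$\big(\rho(\nu,i-1)-2\nu\big)B(\nu,i-1)\le iB(\nu,i).$$

It follows that

$$\frac{B(\nu,i-1)}{B(\nu,i)}\le\frac{1400\,i^2}{\nu^3}\le\frac{\kappa k^2}{n^3}\le\frac1n.\tag6$$

Lemma 5.4 now gives $B(\nu+1,k)\ge(k+1)(1-\kappa k/n)B(\nu,k)$, also when $k=0$. Since $\kappa k/n\le1/2$,

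$$B(\nu,k)\le\theta B(\nu+1,k),\qquad\theta=\frac1{k+1}+\frac{2\kappa}n.\tag7$$

Consider a class with $k+1$ missing edges and a topological ordering of one of its members. Let $b$ be the last vertex that is non-adjacent to an earlier one. Suppose that $b$ is the $j$-th vertex from the end and is non-adjacent to $r$ earlier vertices. The class is determined by the set of the last $j$ vertices, the vertex $b$, these $r$ vertices, and the class induced on the first $n-j$ vertices. Therefore

$$B(n,k+1)\le\sum_{j=1}^{n}j\binom njG(n-j),\qquad G(\nu)=\sum_{r=1}^{k+1}\binom\nu rB(\nu,k+1-r).$$

For $j\le J=n-n_0$, inequalities (6) and (7) give

$$G(n-j)\le\sum_{r\ge1}\frac{n^r}{r!}\,n^{1-r}B(n-j,k)\le2n\,\theta^jB(n,k).$$

The function $G$ is non-decreasing, because a universal source can be added to any class. For $j\ge J$, the ratio of two consecutive coefficients $j\binom nj$ is $(n-j)/j\le1/2$. The terms with $j>J$ thus sum to at most the term $j=J$. Hence

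$$\frac{B(n,k+1)}{B(n,k)}\le4n\sum_{j}j\binom nj\theta^j=4n^2\theta(1+\theta)^{n-1}.$$

By (1), $\rho(n,k)\le(k+1)B(n,k+1)/B(n,k)+2n$. Finally, $(k+1)\theta\le3$ and $(1+\theta)^n\le e^{2\kappa}\gamma$. ∎

**Proof of theorem 3.1.** We may assume that $n$ is large. If $k\le n/4$, the lower bound is lemma 5.3. Otherwise $\gamma\le e^4$ and $\mu_m\ge M$.

For the upper bound, (5) gives $\alpha_m\le2k$ when $m\ge4n$. Lemma 4.5 and (3) give $\alpha_m=O(n^2)$ when $m<4n$. If $k>\varepsilon_0n$, then $\rho_m=O(n^2)$ by (3). Otherwise lemma 5.5 applies. ∎

## 6 APPLICATION TO LEARNING

Theorem 3.1 locates the levels on which scoring a whole neighbourhood is tractable on average. The mean number of neighbours is $O(n^2)$ exactly when $k=\Omega(n)$, and polynomial exactly when $k=\Omega(n/\log n)$. For $k\sim n/(c\ln n)$, it is $n^{2+c+o(1)}$. Auvray and Wehenkel recommend a more aggressive strategy for the first steps of a search that prunes the complete graph. Measured by the mean size, these steps are the first $n/\log n$ or so, out of $\binom n2$.

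No class has fewer than $M$ neighbours. By theorem 3.2(i) and Markov's inequality, almost every class of a level with $m/n\to\infty$ and $k/n\to\infty$ has $(1+o(1))M$ neighbours. For almost every pair of vertices of such a class, $N_{ab}(E)$ has a single element.

The bounds also apply to priors that depend only on the number of edges. For example, give each class of level $m$ a weight $\lambda^m$. Multiplying (1) by $\lambda^m$ and (2) by $\lambda^{m+1}$ and summing shows that the expected size of the neighbourhood is at most $M+2n(\lambda+\lambda^{-1})$.

These means describe the search space. A search guided by data does not visit the classes of a level uniformly, and the theorems do not bound its cost on a given data set.

## 7 CONCLUSION

We have determined the mean size of the inclusion boundary on every level up to a constant factor, and asymptotically on all but the extreme levels. It has a bump when the number of edges is of order $n$, returns to $(1+o(1))\binom n2$, and explodes only near the complete graph.

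As a byproduct, (4) shows that the number of classes with $m$ edges increases for $m\le M/2-n-1$ and decreases for $m\ge M/2+n$. Outside a window of width $O(n)$, this proves the unimodality seen in the enumeration of [Gillispie and Perlman, 2001]. It also shows that almost all classes have between $M/4$ and $3M/4$ edges. By theorem 3.2(ii), the mean over the whole space is therefore $M+\Theta(n)$, so the term $4n$ of theorem 3.3 has the right order.

We have not optimized the constants. The limit of $\mu_m/M$ when $m/n$ or $k/n$ tends to a positive constant remains to be found.
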